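\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\HHH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A law of large numbers for prediction horizons chosen in hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note studies the bias of forecasts made several steps ahead
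  when the prediction horizon for each observation
  may be chosen after all the observations are known.
  For $N$ uniformly bounded random variables,
  the law of large numbers holds simultaneously
  for all sequences of horizons whose total variation is $o(N)$,
  and this condition cannot be relaxed.
  The underlying inequality has no logarithmic penalty for the choice of horizons,
  and we find the worst-case deviation exactly to first order.
  In particular, at high confidence levels
  a constant horizon can be chosen in hindsight at no first-order cost.
  We apply this to decision making with an unknown and possibly random impact horizon.
\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_N$ be uniformly bounded and adapted to a filtration $(\FFF_n)$.
Vovk \cite{Vovk} shows that the forecasts issued $K$ steps ahead
are asymptotically unbiased,
\begin{equation}\label{eq:fixed}
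  \frac1N\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_{n-K})\bigr)\approx0
\end{equation}
with high probability, when $K=o(N)$.
Here the prediction horizon $K$ is fixed in advance.
A forecaster, however, usually issues many forecasts for each $Y_n$, one at each earlier step.
A critic who has seen the whole record can decide which of them to hold against the forecaster,
and so is interested in whether
\begin{equation}\label{eq:hindsight}
  \frac1N\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_{n-K_n})\bigr)\approx0
\end{equation}
for horizons $K_1,\dots,K_N$ chosen in hindsight.
How much bias can such a critic manufacture?
Small horizons are no protection:
with $K_n\in\{0,1\}$ the critic can keep the positive errors and discard the negative ones.
The short answer is that \eqref{eq:hindsight} survives
as long as the total variation of the sequence $0,K_1,\dots,K_N$ is $o(N)$.
For a constant sequence this is the condition $K=o(N)$ again.

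The bounds for multi-step forecasts that we are aware of
concern horizons fixed in advance.
For a single horizon, the constant in Vovk's inequality can be sharpened
by Hoeffding's convexity argument \cite[Section~5]{Hoeffding} (see also \cite{Janson}),
and there are sequential tests \cite{HZ}.
For a fixed finite set of horizons there are asymptotic joint tests \cite{Quaedvlieg}.
Combining single-horizon bounds by the union bound
costs a factor that grows with the number of choices available per unit of variation,
and it cannot give the results below.
Closest to our method is the work on truncated variation \cite{LM,BL}.
In particular, Bednorz and {\L}ochowski \cite{BL} prove Gaussian concentration,
with unspecified constants,
for the truncated variation of Brownian motion and some diffusions at a given truncation level.
We need a bound for arbitrary square-integrable martingales that has the exact constants,
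covers all truncation levels at once,
and can be summed over infinitely many dependent martingales.

Section~\ref{sec:inequality} states and proves our inequalities.
Section~\ref{sec:asymptotic} derives limit theorems from them
and identifies the worst-case deviation;
the lower bound this requires is proved in Appendix~\ref{app:lower}.
Section~\ref{sec:decision} is devoted to decision making,
and Section~\ref{sec:conclusion} lists some open questions.

\section{A uniform law of large numbers in the form of inequalities}
\label{sec:inequality}

Throughout, $(\FFF_n)$, $n\in\Z$, is a filtration on $(\Omega,\FFF,\P)$,
and $Y_1,\dots,Y_N$ is an adapted sequence with $|Y_n|\le1$.
A \emph{schedule} is a sequence $\kappa=(K_1,\dots,K_N)$ of nonnegative integers.
Its \emph{height} and \emph{upward variation} are
\[
  \|\kappa\|:=\max_n K_n,
  \qquad
  V(\kappa):=\sum_{n=1}^N(K_n-K_{n-1})^+,
  \quad\text{where }K_0:=0.
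\]
We always have $V(\kappa)\ge\|\kappa\|$,
with equality for constant and for monotone schedules.
The total variation of $0,K_1,\dots,K_N$ lies between $V(\kappa)$ and $2V(\kappa)$.
Having fixed versions of all conditional expectations, set
\[
  S(\kappa):=\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_{n-K_n})\bigr).
\]
Choosing $K_n=0$ amounts to discarding step $n$.

\begin{theorem}\label{thm:explicit}
  Let $\epsilon\in(0,1)$.
  With probability at least $1-\epsilon$, all schedules $\kappa$ satisfy
  \begin{equation}\label{eq:explicit}
    |S(\kappa)|
    \le
    5\sqrt{N\left(V(\kappa)+\|\kappa\|\ln\frac{120}{\epsilon}\right)}.
  \end{equation}
\end{theorem}

For comparison, the bound in \cite[Theorem~1]{Vovk}
for one constant schedule is $\sqrt{8K(N+K)\ln(2/\epsilon)}$.
Up to numerical constants, \eqref{eq:explicit} gives the same guarantee
for all $K$ at once,
and even for all schedules with $V(\kappa)\le K\ln(2/\epsilon)$ and $\|\kappa\|\le K$.

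The sharp form of \eqref{eq:explicit} involves the function
\begin{equation}\label{eq:G}
  G(v,h):=\inf_{u>0}\bigl(v\,u\coth u+h\coth^2u\bigr),
  \qquad v,h\ge0.
\end{equation}
It is increasing, concave, and positively homogeneous of degree~1.
The inequalities $1\le u\coth u\le1+u^2/3$ and $1\le\coth^2u\le1+u^{-2}$ give
\begin{equation}\label{eq:G-bounds}
  v+h\le G(v,h)\le v+h+2\sqrt{vh/3}.
\end{equation}
Hence $G$ is continuous on the closed quadrant.
By homogeneity, changing $v$ and $h$ by $o(v+h)$ changes $G(v,h)$ by a factor of $1+o(1)$.

\begin{theorem}\label{thm:sharp}
  For each $\delta>0$ there is $C>1$, depending only on $\delta$, with the following property.
  Let $\epsilon\in(0,1)$ and $L:=\ln(C/\epsilon)$.
  With probability at least $1-\epsilon$,
  all schedules $\kappa$ with $\|\kappa\|L\le N/C$ satisfy
  \begin{equation}\label{eq:sharp}
    |S(\kappa)|
    \le
    (1+\delta)\sqrt{2N\,G\bigl(V(\kappa),\|\kappa\|L\bigr)}.
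  \end{equation}
\end{theorem}

Theorem~\ref{thm:exact} below will show that $G$ cannot be improved
for any ratio of its two arguments.

The proof in \cite{Vovk} splits the observations into $K$ subsequences,
and this splitting depends on the horizon.
We use instead the standard decomposition of a forecast error into revisions
(as in the theory of mixingales \cite{McLeish}),
\[
  d_{n,k}:=\E(Y_n\mid\FFF_{n-k+1})-\E(Y_n\mid\FFF_{n-k}),
  \qquad k=1,2,\dots.
\]
We call $(d_{n,k})_{n=1}^N$ the \emph{$k$th row}.
It is a martingale difference sequence for the filtration $(\FFF_{n-k+1})_n$,
and all rows share one budget of variance:
\begin{equation}\label{eq:budget}
  \sum_{k\ge1}\sum_{n=1}^N\E d_{n,k}^2\le\sum_{n=1}^N\Var\,Y_n\le N.
\end{equation}
Let $v_k$ be the number of maximal intervals in the set $\{n:K_n\ge k\}$.
Such an interval starts at $n$ if and only if $K_{n-1}<k\le K_n$.
Therefore,
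\begin{equation}\label{eq:layers}
  S(\kappa)=\sum_{k=1}^{\|\kappa\|}\;\sum_{n:K_n\ge k}d_{n,k},
  \qquad
  \sum_{k=1}^{\|\kappa\|}v_k=V(\kappa).
\end{equation}

Our first lemma deals with one row.
Its exceptional term $R$ has expectation proportional to the variance of that row.
By \eqref{eq:budget}, we will be able to add up the exceptional terms of all rows,
and this takes the place of a union bound.

\begin{lemma}\label{lem:row}
  Let $d_1,\dots,d_N$ be square-integrable martingale differences for a filtration $(\GGG_n)$.
  Set
  \[
    q_n:=\tfrac13d_n^2+\tfrac23\E(d_n^2\mid\GGG_{n-1}),
    \qquad
    Q:=q_1+\dots+q_N.
  \]
  Let $T_v\ge0$ be the maximum of $\sum_{n\in I}d_n$
  over all unions $I$ of at most $v$ intervals in $\{1,\dots,N\}$.
  For any $u>0$ and $\eta\in(0,1]$ there is a random variable $R\ge0$ such that
  \[
    \E R\le50\,\eta^{-3/2}u^{-2}\cosh u\;\E Q
  \]
  and, for all $v\in\{1,2,\dots\}$ and $L\ge0$,
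  \begin{equation}\label{eq:row}
    T_v^2\le2\bigl((1+\eta)Q+e^{-L}R\bigr)\bigl(v\,u\coth u+L\coth^2u\bigr).
  \end{equation}
\end{lemma}

\begin{proof}
  For $a>0$, feed $d_1,d_2,\dots$ into an initially empty reservoir of capacity $a$.
  Its content $x_n$ and cumulative overflow $\ell_n=\ell_n(a)$ are defined by $x_0=\ell_0=0$ and
  \[
    x_n:=\min\bigl\{(x_{n-1}+d_n)^+,a\bigr\},
    \qquad
    \ell_n:=\ell_{n-1}+(x_{n-1}+d_n-a)^+.
  \]
  (The overflow is a form of the upward truncated variation of \cite{LM}.)
  Since $d_n\le x_n-x_{n-1}+\ell_n-\ell_{n-1}$,
  the sum of $d_n$ over an interval is at most $a$ plus the overflow during that interval.
  Hence
  \begin{equation}\label{eq:overflow}
    T_v\le av+\ell_N(a).
  \end{equation}

  Let $s>0$ and $a:=u/s$.
  We claim that
  \[
    Z_n:=\cosh(sx_n)\exp\Bigl(s\ell_n\tanh u-\frac{s^2}{2}(q_1+\dots+q_n)\Bigr)
  \]
  is a supermartingale.
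  (The Brownian analogue of this process underlies the large deviations
  of the boundary local time studied in \cite{FKZ}.)
  Writing $y:=x_{n-1}+d_n$, we have
  \[
    \cosh(sx_n)\exp\bigl(s(\ell_n-\ell_{n-1})\tanh u\bigr)\le\cosh(sy).
  \]
  This is clear for $y\le a$.
  For $y>a$ it says that the convex function $\ln\cosh$ lies above its tangent at $u$.
  Consequently,
  \begin{equation}\label{eq:ratio}
    \frac{Z_n}{Z_{n-1}}
    \le
    \bigl(p\,e^{sd_n}+(1-p)e^{-sd_n}\bigr)e^{-s^2q_n/2},
    \qquad
    p:=\frac{e^{sx_{n-1}}}{2\cosh(sx_{n-1})},
  \end{equation}
  where $p\in(0,1)$ is $\GGG_{n-1}$-measurable.
  Now we use Delyon's inequality \cite{Delyon}, $e^{z-z^2/6}\le1+z+z^2/3$ for all real $z$.
  (The difference between the logarithms of its right-hand and left-hand sides
  vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.)
  It gives $\E(e^{\pm sd_n-s^2q_n/2}\mid\GGG_{n-1})\le1$, and the claim follows.
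  From \eqref{eq:ratio} we also get
  \begin{equation}\label{eq:jump}
    Z_n/Z_{n-1}\le\exp\bigl(s|d_n|-s^2d_n^2/6\bigr)\le e^{3/2}.
  \end{equation}

  Let $\tau$ be the first $n$ with $\ell_n>0$.
  On $\{\tau\le N\}$ we have $Z_{\tau-1}\le\cosh u$,
  and so $Z_\tau\le e^{3/2}\cosh u$ by \eqref{eq:jump}.
  By optional sampling,
  \begin{equation}\label{eq:localized}
    \E\bigl(Z_N1_{\{\ell_N>0\}}\bigr)\le e^{3/2}\cosh u\;\P(\ell_N>0).
  \end{equation}
  To bound the last probability, consider the reservoir of infinite capacity,
  $\bar x_0:=0$ and $\bar x_n:=(\bar x_{n-1}+d_n)^+$, and set $D:=\max_{n\le N}\bar x_n$.
  As $x_n\le\bar x_n$, the event $\ell_N(a)>0$ implies $D>a$.
  The process $\bar x_n$ is a nonnegative submartingale
  with $\E\bar x_N^2\le\sum_n\E d_n^2=\E Q$,
  so $\E D^2\le4\E Q$ by Doob's inequality.

  Next we apply the method of mixtures \cite{Robbins} with the infinite measure $s^{-3}\d s$:
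  \[
    \Xi:=\int_0^\infty
    \exp\Bigl(s\,\ell_N(u/s)\tanh u-\frac{s^2Q}{2}\Bigr)
    1_{\{\ell_N(u/s)>0\}}\frac{\d s}{s^3}.
  \]
  By \eqref{eq:localized} and Tonelli's theorem,
  \[
    \E\Xi
    \le e^{3/2}\cosh u\int_0^\infty\P(D>u/s)\frac{\d s}{s^3}
    =e^{3/2}\cosh u\,\frac{\E D^2}{2u^2}
    \le\frac{2e^{3/2}\cosh u}{u^2}\,\E Q.
  \]
  Set $R:=e^{-1}(6/\eta)^{3/2}\,\Xi$.
  The bound on $\E R$ holds because $2e^{1/2}6^{3/2}<50$.

  It remains to check \eqref{eq:row}.
  Put
  \[
    b:=\sqrt{2vu\tanh u+2L},
    \qquad
    W:=(T_v\tanh u)^2/b^2,
  \]
  so that $T_v^2=2W(vu\coth u+L\coth^2u)$.
  It suffices to show that $W>(1+\eta)Q$ implies $W\le e^{-L}R$.
  Suppose $W>(1+\eta)Q$, and let $s=r/\sqrt W$ with $r\in[b,b+1]$.
  By \eqref{eq:overflow},
  \[
    s\,\ell_N(u/s)\tanh u\ge rb-vu\tanh u=rb-\frac{b^2}{2}+L>0,
  \]
  while $s^2Q/2\le r^2/(2+2\eta)\le r^2/2-\eta r^2/4$.
  For such $s$ the indicator in $\Xi$ equals 1,
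  and the exponent is at least $L-(r-b)^2/2+\eta r^2/4$.
  The minimum of $r^{-3}e^{\eta r^2/4}$ over $r>0$ is $(e\eta/6)^{3/2}$, and so
  \[
    \Xi\ge We^{L-1/2}\int_b^{b+1}r^{-3}e^{\eta r^2/4}\d r
    \ge We^{L+1}(\eta/6)^{3/2}.
  \]
  This is the required inequality $W\le e^{-L}R$.
\end{proof}

Let $q_{n,k}:=\frac13d_{n,k}^2+\frac23\E(d_{n,k}^2\mid\FFF_{n-k})$,
and let $Q_k:=\sum_{n=1}^Nq_{n,k}$ be the quantity $Q$ for the $k$th row.
The second lemma is a high-probability version of \eqref{eq:budget}.

\begin{lemma}\label{lem:budget}
  For any $K\in\{1,2,\dots\}$, $\eta\in(0,1]$, and $L>0$,
  \[
    \P\bigl(Q_1+\dots+Q_K>(1+\eta)N+6KL/\eta\bigr)\le e^{-L}.
  \]
\end{lemma}

\begin{proof}
  Fix $n$ and list $q_{n,1},\dots,q_{n,K}$ chronologically:
  $\xi_j:=q_{n,K+1-j}$ is measurable with respect to $\HHH_j:=\FFF_{n-K+j}$.
  The $\xi_j$ come from the increments of a martingale bounded by 1 in absolute value.
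  Hence $0\le\xi_j\le\frac43+\frac23=2$,
  and $\E(\sum_{i>j}\xi_i\mid\HHH_j)\le1$ for $j=0,\dots,K$.
  In particular, $\E(\sum_{i\ge j}\xi_i\mid\HHH_j)\le3$ for $j\ge1$.

  The following is the usual proof of the energy inequality \cite{Garsia}.
  The sum $U_n:=\xi_1+\dots+\xi_K$ satisfies
  \[
    U_n^m\le m!\sum_{j_1\le\dots\le j_m}\xi_{j_1}\cdots\xi_{j_m}.
  \]
  Summing over $j_m$ conditionally on $\HHH_{j_{m-1}}$, then over $j_{m-1}$, and so on,
  we obtain $\E(U_n^m\mid\FFF_{n-K})\le m!\,3^{m-1}$ for $m\ge1$.
  For $\theta:=\eta/(3+3\eta)$ this gives
  \[
    \E\bigl(e^{\theta U_n}\mid\FFF_{n-K}\bigr)
    \le1+\frac{\theta}{1-3\theta}
    \le e^{\theta(1+\eta)}.
  \]
  Since $U_n$ is $\FFF_n$-measurable,
  this bound can be iterated along each residue class modulo $K$.
  Merging the $K$ classes by H\"older's inequality, we get
  \[
    \E\exp\Bigl(\frac{\theta}{K}\sum_{n=1}^NU_n\Bigr)
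    \le\exp\Bigl(\frac{\theta(1+\eta)N}{K}\Bigr).
  \]
  As $\sum_nU_n=Q_1+\dots+Q_K$ and $1/\theta\le6/\eta$,
  Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:explicit} and~\ref{thm:sharp}]
  Apply Lemma~\ref{lem:row} to every row and to the negative of every row,
  and let $R_{u,\eta}$ be the sum of all the resulting variables $R$.
  By \eqref{eq:budget},
  \begin{equation}\label{eq:ER}
    \E R_{u,\eta}\le100\,\eta^{-3/2}u^{-2}\cosh u\;N.
  \end{equation}
  In \eqref{eq:layers}, bound the contribution of the $k$th row to $\pm S(\kappa)$
  by \eqref{eq:row} with $v=v_k$, and use the Cauchy--Schwarz inequality.
  For all $\kappa$ and all $L\ge0$ we obtain
  \begin{equation}\label{eq:master}
    S(\kappa)^2
    \le
    2\Bigl((1+\eta)\sum_{k\le\|\kappa\|}Q_k+e^{-L}R_{u,\eta}\Bigr)
    \bigl(V(\kappa)\,u\coth u+\|\kappa\|L\coth^2u\bigr).
  \end{equation}

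  For Theorem~\ref{thm:explicit}, take $u=\eta=1$ and $L:=\ln(120/\epsilon)$.
  If $\|\kappa\|L>0.16N$, then \eqref{eq:explicit} follows from $|S(\kappa)|\le2N$.
  So only schedules of height at most $K:=\lfloor0.16N/L\rfloor$ matter,
  and we may assume $K\ge1$.
  By Lemma~\ref{lem:budget}, the inequality $Q_1+\dots+Q_K\le2.96N$
  fails with probability at most $e^{-L}$.
  By \eqref{eq:ER} and Markov's inequality, the inequality $e^{-L}R_{1,1}\le1.32N$
  fails with probability at most $117e^{-L}$.
  The total is less than $\epsilon$.
  When both inequalities hold, \eqref{eq:master} implies \eqref{eq:explicit},
  because $2(5.92+1.32)\coth^21<25$.

  For Theorem~\ref{thm:sharp}, choose $\eta\in(0,1]$ so small that
  \[
    (1+\eta)\bigl((1+\eta)(1+2\eta)+\eta\bigr)\le(1+\delta)^2.
  \]
  The function $G$ is positive and continuous on the compact segment $v+h=1$.
  Hence there is a finite set $\mathcal U\subset(0,\infty)$ such that
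  \[
    \min_{u\in\mathcal U}\bigl(vu\coth u+h\coth^2u\bigr)\le(1+\eta)G(v,h)
  \]
  on this segment and, by homogeneity, for all $v,h\ge0$.
  Set
  \[
    C:=\max\Bigl\{6\eta^{-2},\;1+100\,\eta^{-5/2}\sum_{u\in\mathcal U}u^{-2}\cosh u\Bigr\}
  \]
  and $K:=\lfloor N/(CL)\rfloor$; again we may assume $K\ge1$.
  By Lemma~\ref{lem:budget} and \eqref{eq:ER},
  outside an event of probability at most $Ce^{-L}=\epsilon$
  we have $Q_1+\dots+Q_K\le(1+2\eta)N$
  and $e^{-L}R_{u,\eta}\le\eta N$ for all $u\in\mathcal U$.
  Minimizing \eqref{eq:master} over $u\in\mathcal U$ gives \eqref{eq:sharp}.
\end{proof}

\begin{remark}\label{rem:constant}
  For the constant schedule $K$ we have $G(K,KL)\le K(1+\sqrt L)^2$ and $L\ge\ln C$.
  So Theorem~\ref{thm:sharp}, applied with a smaller $\delta$ and a larger $C$, shows the following.
  With probability at least $1-\epsilon$,
  \[
    \left|\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_{n-K})\bigr)\right|
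    \le(1+\delta)\sqrt{2KN\ln\frac{C}{\epsilon}}
  \]
  simultaneously for all $K\le N/(C\ln(C/\epsilon))$.
  The constant 2 cannot be improved even for a single $K$.
\end{remark}

\begin{remark}\label{rem:mean}
  The expected bias admits a bound with no slack factor.
  For any random schedule $\kappa$, however it depends on the data,
  \begin{equation}\label{eq:mean}
    |\E S(\kappa)|\le\sqrt{2N\,\E V(\kappa)}.
  \end{equation}
  Indeed, the reservoir satisfies $x_n^2+2a(\ell_n-\ell_{n-1})\le(x_{n-1}+d_n)^2$,
  whence $\E\ell_N(a)\le\E Q/(2a)$.
  Now \eqref{eq:budget}, \eqref{eq:layers}, and \eqref{eq:overflow}
  give $\pm\E S(\kappa)\le a\,\E V(\kappa)+N/(2a)$, and we minimize over $a$.
  For one interval of one martingale,
  the constant $\sqrt2$ is that of Dubins, Gilat, and Meilijson \cite{DGM}.
\end{remark}

\begin{remark}
  Apart from the trivial bound $|S(\kappa)|\le2N$,
  boundedness was needed only in Lemma~\ref{lem:budget}.
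  For square-integrable $Y_n$, \eqref{eq:master} with $L=0$ and $u=\eta=1$ gives
  \[
    \E\sup_{\kappa\ne0}\frac{S(\kappa)^2}{V(\kappa)}\le411\sum_{n=1}^N\Var\,Y_n.
  \]
\end{remark}

\section{Asymptotic statements and their optimality}
\label{sec:asymptotic}

Since $\|\kappa\|\le V(\kappa)$, Theorem~\ref{thm:explicit} implies
\[
  \max_{\kappa:V(\kappa)\le V}|S(\kappa)|=O_p\bigl(\sqrt{VN}\bigr).
\]
Thus \eqref{eq:hindsight} holds uniformly over these schedules when $V=o(N)$.
This condition is necessary.
If the $Y_n$ are independent fair signs with their natural filtration,
a schedule with values in $\{0,1\}$ and upward variation at most $V$
achieves $S(\kappa)=\min\{V,\#\{n:Y_n=1\}\}$.

To state the precise result, let $\Delta(N,V,K,\epsilon)$ be the smallest $x$ such that
\[
  \P\left(\max_{\kappa:\,V(\kappa)\le V,\ \|\kappa\|\le K}|S(\kappa)|>x\right)\le\epsilon
\]
for all filtered probability spaces and all adapted $Y_1,\dots,Y_N$ with $|Y_n|\le1$.

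\begin{theorem}\label{thm:exact}
  Let integers $V\ge K\ge1$ and $\epsilon\in(0,1/2]$ depend on $N\to\infty$ in such a way that
  \begin{equation}\label{eq:regime}
    V+K\ln\frac1\epsilon=o(N),
    \qquad
    \frac VK+\ln\frac1\epsilon\to\infty.
  \end{equation}
  Then
  \[
    \Delta(N,V,K,\epsilon)\sim\sqrt{2N\,G\Bigl(V,K\ln\frac1\epsilon\Bigr)}.
  \]
\end{theorem}

The first condition in \eqref{eq:regime} says that the deviation is $o(N)$.
The second excludes the case where $V/K$ and $1/\epsilon$ both stay bounded.
By \eqref{eq:G-bounds}, the value $\sqrt{2KN\ln(1/\epsilon)}$
remains correct to first order exactly when $V=o(K\ln(1/\epsilon))$;
in this range hindsight gains the critic nothing.
At the other extreme, $K\ln(1/\epsilon)=o(V)$, the answer is $\sqrt{2NV}$,
whatever the height and the confidence level.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
  By \eqref{eq:regime}, we have $K=o(V+K\ln(1/\epsilon))$.
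  Hence replacing $\ln(1/\epsilon)$ by $\ln(C/\epsilon)$
  changes $G$ by a factor of $1+o(1)$, and $K\ln(C/\epsilon)=o(N)$.
  The upper bound now follows from Theorem~\ref{thm:sharp}.

  For the lower bound we use the block sequence of \cite[Section~3]{Vovk}.
  Set $m:=\lfloor N/K\rfloor$, $v:=\lfloor V/K\rfloor$, and $L:=\ln(1/\epsilon)$.
  Let $X_1,\dots,X_m$ be independent fair signs,
  $Y_n:=X_{\lceil n/K\rceil}$ for $n\le mK$, and $Y_n:=0$ for $n>mK$.
  For the natural filtration, $\E(Y_n\mid\FFF_{n-K})=0$.
  Let $T_v(m)$ be the largest sum of the $X_i$ over a union of at most $v$ intervals.
  Consider the schedule equal to $K$ on the blocks indexed by an optimal union
  and equal to $0$ elsewhere.
  It has $V(\kappa)\le vK\le V$ and $S(\kappa)=KT_v(m)$.
  By Proposition~\ref{prop:lower} in Appendix~\ref{app:lower},
  for each $\delta>0$ and all large $N$,
  \[
    \Delta(N,V,K,\epsilon)\ge(1-\delta)K\sqrt{2mG(v,L)}
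    =(1-\delta)\sqrt{2mK\,G(vK,KL)}.
  \]
  It remains to notice that $mK\sim N$ and $|vK-V|\le K=o(V+KL)$.
\end{proof}

Theorem~\ref{thm:sharp} also yields a law of the iterated logarithm
with one exceptional set for all schedules.
For an infinite schedule $\kappa$, let $\kappa^N:=(K_1,\dots,K_N)$.

\begin{corollary}\label{cor:LIL}
  Let $Y_1,Y_2,\dots$ be adapted and $|Y_n|\le1$.
  With probability one, every infinite schedule $\kappa\ne0$
  with $\|\kappa^N\|\ln\ln N=o(N)$ satisfies
  \[
    \limsup_{N\to\infty}
    \frac{|S(\kappa^N)|}{\sqrt{2N\,G\bigl(V(\kappa^N),\|\kappa^N\|\ln\ln N\bigr)}}
    \le1.
  \]
  In particular, $S(\kappa^N)/N\to0$ for all those schedules
  that also satisfy $V(\kappa^N)=o(N)$.
\end{corollary}

The constant 1 is attained by independent fair signs and $K_n\equiv1$.

\begin{proof}[Proof of Corollary~\ref{cor:LIL}]
  Fix $\delta>0$ and apply Theorem~\ref{thm:sharp}
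  with $N_j:=\lceil(1+\delta)^j\rceil$ and $\epsilon_j:=j^{-1-\delta}$, $j\ge2$.
  By the Borel--Cantelli lemma, almost surely its conclusion holds for all large $j$.
  For $N_{j-1}<N\le N_j$, pad $\kappa^N$ with zeros to length $N_j$;
  this does not change $S$, $V$, or the height.
  We have $N_j\le(1+\delta+o(1))N$ and $\ln(C/\epsilon_j)=(1+\delta+o(1))\ln\ln N$.
  So the restriction on the height in Theorem~\ref{thm:sharp} is eventually met,
  and the upper limit is at most $(1+\delta)^2$.
  Let $\delta\to0$ along a sequence.
\end{proof}

\section{An application to decision making}
\label{sec:decision}

We follow the setting of \cite[Section~4]{Vovk}.
A decision strategy $A$ takes an $\FFF_n$-measurable decision $A_n$ at step $n$
and suffers a random loss $\lambda_n(A_n)\in[0,1]$.
Its total loss is $\Loss_N(A):=\sum_{n=1}^N\lambda_n(A_n)$.
A strategy $B$ is \emph{Bayesian} if
$\E(\lambda_n(B_n)\mid\FFF_n)\le\E(\lambda_n(A_n)\mid\FFF_n)$ a.s.\ for all $n$ and $A$.
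It is assumed in \cite{Vovk} that each loss is determined $K$ steps after the decision,
for a given impact horizon $K$,
and relaxing this is listed there as a direction of further research.

We make no assumption about when the losses are determined.
For a Bayesian strategy $B$ and any strategy $A$, set
\[
  Y_n:=\lambda_n(B_n)-\lambda_n(A_n),
  \qquad
  r_{n,K}:=Y_n-\E(Y_n\mid\FFF_{n+K}).
\]
Thus $r_{n,K}$ is the part of the difference in losses that is still unknown $K$ steps later.

\begin{corollary}\label{cor:decision}
  Let $\epsilon\in(0,1)$.
  With probability at least $1-\epsilon$,
  \begin{equation}\label{eq:oracle}
    \Loss_N(B)-\Loss_N(A)
    \le
    \inf_{K\ge0}\left(5\sqrt{KN\ln\frac{330}{\epsilon}}+\sum_{n=1}^Nr_{n,K}\right).
  \end{equation}
\end{corollary}

Suppose, for example, that $Y_n$ becomes known at a stopping time $n+D_n$.
Then $r_{n,K}=0$ a.s.\ on $\{D_n\le K\}$,
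and the sum in \eqref{eq:oracle} is at most $2\#\{n\le N:D_n>K\}$.
Taking $K=\max_nD_n$ recovers \cite[Corollary~6]{Vovk}, up to constants,
with the realized impact horizon in place of an a priori bound.
We may also take a smaller $K$ and write off a few long-lived decisions.

\begin{proof}[Proof of Corollary~\ref{cor:decision}]
  Since $\E(Y_n\mid\FFF_n)\le0$, for every $K$ we have
  \[
    \sum_{n=1}^NY_n\le\sum_{k=1}^K\sum_{n=1}^Nd'_{n,k}+\sum_{n=1}^Nr_{n,K},
  \]
  where $d'_{n,k}:=\E(Y_n\mid\FFF_{n+k})-\E(Y_n\mid\FFF_{n+k-1})$.
  The rows of the array $(d'_{n,k})$ are martingale difference sequences
  for the filtrations $(\FFF_{n+k})_n$, and \eqref{eq:budget} holds for them.
  So does Lemma~\ref{lem:budget}:
  in its proof take $\HHH_j:=\FFF_{n+j}$ and let $\xi_j$ correspond to $d'_{n,j}$,
  so that $U_n$ is $\FFF_{n+K}$-measurable
  and its moments are bounded conditionally on $\FFF_n$.
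  Finally, $|\sum_{k\le K}d'_{n,k}|\le2$.
  Therefore the proof of Theorem~\ref{thm:explicit} applies to this array.
  For constant schedules it bounds the double sum
  by $5\sqrt{KN\ln(120e/\epsilon)}$ for all $K$ at once.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

When prediction horizons are chosen in hindsight,
the role of the horizon in the law of large numbers
is taken over by the upward variation of the schedule,
and the worst-case deviation is described by the function \eqref{eq:G}.
The following questions remain open.
\begin{itemize}
\item
  What is the limit of $\Delta(N,V,K,\epsilon)/\sqrt{KN}$
  when $V/K$ and $\epsilon$ are fixed and $N/K\to\infty$?
\item
  What replaces $G$ when $V+K\ln(1/\epsilon)$ is of order $N$?
\item
  Which classes of schedules, other than those defined by a bound on the variation,
  admit a uniform law of large numbers?
\item
  How far can the constants 5 and 120 in Theorem~\ref{thm:explicit} be reduced?
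\end{itemize}

\appendix
\section{Optimality of the function \texorpdfstring{$G$}{G}}
\label{app:lower}

As in Section~\ref{sec:asymptotic}, $X_1,X_2,\dots$ are independent fair signs,
and $T_v(m)$ is the largest sum of the $X_i$
over a union of at most $v$ intervals in $\{1,\dots,m\}$.

\begin{proposition}\label{prop:lower}
  Consider a sequence of triples $(m,v,L)$, where $m,v\in\{1,2,\dots\}$ and $L\ge\ln2$,
  such that $v+L\to\infty$ and $(v+L)/m\to0$.
  For each $\delta\in(0,1)$, eventually
  \[
    \P\Bigl(T_v(m)\ge(1-\delta)\sqrt{2mG(v,L)}\Bigr)>e^{-L}.
  \]
\end{proposition}

We will use Taylor's formula \cite{Taylor}.
Let $\sigma''$ be the first time at which a standard Brownian motion started from 0
falls $u>0$ below its running maximum, and let $\xi$ be that maximum.
Then, for $s>0$ and $\alpha<s\coth(su)$,
\begin{equation}\label{eq:Taylor}
  \E\exp\bigl(\alpha\xi-s^2\sigma''/2\bigr)
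  =\frac{1}{\cosh(su)-(\alpha/s)\sinh(su)}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
  The main step is to show that, for fixed $\rho>0$ and $\gamma\in(0,1/3)$,
  \begin{equation}\label{eq:key}
    \P\Bigl(T_v(m)\ge(1-3\gamma)\sqrt{2mv\,G(1,\rho)}\Bigr)\ge e^{-v(\rho+\gamma)}
  \end{equation}
  holds eventually whenever $v\to\infty$ and $v/m\to0$.
  Choose $u>0$ such that
  \[
    \rho=\tfrac12(\sinh^2u-u\tanh u).
  \]
  This is possible since the right-hand side is continuous,
  tends to $0$ as $u\to0$, and tends to $\infty$ as $u\to\infty$.

  Cut the path of a standard Brownian motion into cycles as follows.
  First wait, for a time $\sigma'$, until the path rises $u$ above its running minimum.
  Then start afresh and wait, for a time $\sigma''$,
  until it falls $u$ below its running maximum.
  Let $\xi$ be the largest rise above the starting point of this second phase.
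  The cycle lasts $\sigma:=\sigma'+\sigma''$
  and contains an interval over which the path rises by $u+\xi$.
  By the strong Markov property, the two phases are independent,
  and the successive pairs $(\xi_i,\sigma_i)$ are independent and identically distributed.
  By symmetry, $\sigma'$ has the same distribution as $\sigma''$.
  Thus \eqref{eq:Taylor} gives
  \[
    \ln\E e^{\alpha\xi-s^2\sigma/2}
    =-\ln\cosh(su)-\ln\Bigl(\cosh(su)-\frac\alpha s\sinh(su)\Bigr).
  \]
  This vanishes at $(\alpha,s)=(\tanh u,1)$, an interior point of the domain of the formula.
  So $\exp(\xi\tanh u-\sigma/2)$ is the density of a new distribution for $(\xi,\sigma)$,
  whose expectation we denote by $\tilde\E$.
  Differentiating in $\alpha$ and $s$, we find
  \[
    y:=\tilde\E(u+\xi)=u+\sinh u\cosh u,
    \qquad
    t:=\tilde\E\sigma=u\tanh u+\sinh^2u=y\tanh u.
  \]
  It follows that $\tilde\E(\xi\tanh u-\sigma/2)=\rho$ and
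  \begin{equation}\label{eq:match}
    \frac{y^2}{t}=u\coth u+\cosh^2u
    =2\bigl(u\coth u+\rho\coth^2u\bigr)\ge2G(1,\rho).
  \end{equation}

  Consider $w$ cycles and the event
  \begin{gather*}
    \sum_{i=1}^w(u+\xi_i)>(1-\gamma)wy,
    \qquad
    \sum_{i=1}^w\sigma_i\le(1+\gamma)wt,\\
    \sum_{i=1}^w\Bigl(\xi_i\tanh u-\frac{\sigma_i}{2}\Bigr)\le w\Bigl(\rho+\frac\gamma2\Bigr).
  \end{gather*}
  By the law of large numbers, its probability under the new distribution
  is at least $1/2$ for large $w$.
  Its original probability is then at least $\frac12e^{-w(\rho+\gamma/2)}$,
  which exceeds $e^{-w(\rho+\gamma)}$ for large $w$.
  Fix such a $w$.
  By Brownian scaling and \eqref{eq:match},
  with probability greater than $e^{-w(\rho+\gamma)}$
  the interval $[0,1]$ contains $w$ non-overlapping subintervals
  over which the total increment of Brownian motion exceeds $(1-2\gamma)\sqrt{2wG(1,\rho)}$.

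  The largest total increment over $w$ non-overlapping subintervals
  is a continuous functional on $C[0,1]$,
  and for a polygonal path it is attained with all endpoints at vertices.
  By Donsker's theorem, for all large $n$,
  \[
    \P\Bigl(T_w(n)>(1-2\gamma)\sqrt{2nwG(1,\rho)}\Bigr)>e^{-w(\rho+\gamma)}.
  \]
  Apply this to $j:=\lfloor v/w\rfloor$ disjoint blocks of signs,
  each of length $n:=\lfloor m/j\rfloor\to\infty$.
  With probability at least $e^{-jw(\rho+\gamma)}\ge e^{-v(\rho+\gamma)}$
  the event occurs in every block,
  and then $T_v(m)\ge(1-2\gamma)j\sqrt{2nwG(1,\rho)}$.
  Since $j\sqrt{nw}\sim\sqrt{mv}$, we obtain \eqref{eq:key}.

  To deduce the proposition, we may pass to a subsequence
  and assume that $L/v\to\rho^*\in[0,\infty]$.

  If $0<\rho^*<\infty$, then $v\to\infty$ and $G(v,L)\sim vG(1,\rho^*)$.
  Use \eqref{eq:key} with $\rho:=\rho^*-2\gamma$.
  Eventually $v(\rho+\gamma)<L$,
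  and the claim follows from the continuity of $G$ if $\gamma$ is small enough.

  If $\rho^*=0$, then $v\to\infty$ and $G(v,L)\sim v$.
  Changing one sign changes $T:=T_v(m)$ by at most 2,
  so the bounded differences inequality \cite{McDiarmid}
  gives $\P(\pm(T-\E T)\ge x)\le e^{-x^2/(2m)}$ for $x\ge0$.
  Comparing this with \eqref{eq:key} for $\rho:=\gamma$, we get, eventually,
  \[
    \E T\ge(1-3\gamma)\sqrt{2mv}-\sqrt{4\gamma mv}.
  \]
  Moreover, $\P(T\ge\E T-\gamma\sqrt{mv})\to1$, whereas $e^{-L}\le1/2$.
  Again it suffices to take $\gamma$ small enough.

  If $\rho^*=\infty$, then $L\to\infty$ and $G(v,L)\sim L$.
  We have $T_v(m)\ge X_1+\dots+X_m$.
  The moderate deviation principle \cite[Theorem~3.7.1]{DZ} states that,
  for fixed $c>0$, $L\to\infty$, and $L/m\to0$,
  \[
    \ln\P\bigl(X_1+\dots+X_m\ge c\sqrt{2mL}\bigr)\sim-c^2L.
  \]
  Taking $c:=1-\delta/2$ completes the proof.
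\end{proof}

\begin{remark}
  The case $\rho^*=0$ shows that $\E T_v(m)\ge(1-o(1))\sqrt{2mv}$
  when $v\to\infty$ and $v/m\to0$.
  Hence the constant 2 in \eqref{eq:mean} is also optimal.
\end{remark}

\end{document}
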